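\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\SO}{\mathsf{SO}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{Self-Correcting Frequency Marching for Low SNR\\ Multi-Reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Frequency marching solves multi-reference alignment (MRA) by estimating each Fourier coefficient from the ones below it, and existing guarantees require every step to be accurate. We ask what happens after a mistake. We study the likelihood-based algorithm of Kreymer, Balanov and Bendory over $\SO(2)$ with one change: phases are extracted after the sweep instead of during it. For signals whose Fourier magnitudes are bounded above and below, we prove that this single sweep corrects itself. The result holds in the low-SNR limit with $n\sim\lambda\sigma^6$ observations, for every $\lambda>0$, however small, and for all nonzero initial coefficients, however wrong. As the frequency grows, the estimates almost surely converge to one rotation of the true coefficients, with the same leading error as an oracle that is given all lower frequencies. The proof shows that a Riccati equation with self-generated noise almost surely has exactly one dominant pole.
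\end{abstract}

\section{Introduction}
\label{sec:intro}

In multi-reference alignment (MRA), a signal is to be recovered from $n$ copies, each rotated by an unknown angle and corrupted by noise of variance $\sigma^2$. The model isolates one of the main difficulties of cryo-electron microscopy (cryo-EM). When the signal-to-noise ratio (SNR) is low, the Fourier phases first become visible in third-order moments, so the natural scale for the sample size is $\sigma^6$~\cite{perry}. Frequency marching extracts the phases one at a time, computing the coefficient at frequency $k$ from the estimates at the pairs of frequencies $a+b=k$. It is a classical way to invert the bispectrum~\cite{bendory}. Kreymer, Balanov and Bendory~\cite{kbb} recently derived a marching algorithm from the likelihood and proved that it is consistent when $n/\sigma^6\to\infty$.

The sequential structure is usually regarded as the weak point of the method, because errors accumulate over the frequencies~\cite{drozatz}. Accordingly, the available guarantees are inductions in which all earlier estimates are accurate. This is how the proof in~\cite{kbb} proceeds. The marching procedure analyzed in~\cite[Appendix A.5]{dou} needs bispectrum phases of accuracy $1/L$, where $L$ is the bandlimit, and the stability bounds of~\cite{liu,little} track the growth of small errors. Barnett et al.~\cite{barnett} found numerically that a marching scheme for cryo-EM succeeds without an initial guess, but their scheme re-estimates the low frequencies at every step. To our knowledge, the following question has not been studied: \emph{if the low-frequency estimates are entirely wrong, and are never revisited, can the high frequencies still come out right?}

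We show that they can, and that for a simple variant of the algorithm of~\cite{kbb} they almost surely do. The variant divides each update by a gain factor rather than by its own modulus. We analyze it in the limit $n/\sigma^6\to\lambda$ for an arbitrary fixed $\lambda>0$. When $\lambda$ is small, every bispectrum entry is dominated by noise, and the first marching steps return nearly uniform phases. In addition, any fixed number of initial coefficients may be chosen by an adversary. Theorem~\ref{thm:main} states that the sweep nevertheless locks onto a single rotation of the signal. To leading order, the only trace left by the earlier mistakes in the high-frequency estimates is the choice of that rotation.

For the same class of signals, Dou, Fan and Zhou~\cite[Theorem 2.1]{dou} proved that the minimax squared error in high noise is of order $\sigma^6/n$, provided that $n\gtrsim\sigma^6\log L$. This condition makes all bispectrum entries accurate simultaneously. Our theorem needs no entry to be accurate, and after one backward pass it gives an error of order $\sigma^6/n$ at every fixed ratio $n/\sigma^6$ (Corollary~\ref{cor:rate}). Unlike the bounds of~\cite{dou}, ours are asymptotic: $\sigma$ tends to infinity first, and the bandlimit afterwards.

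The analysis starts from the observation that the generating function of the marching errors solves a Riccati equation. This device is well known for deterministic self-convolutive recurrences~\cite{martin}. In particular, Flajolet, Gourdon and Mart\'inez~\cite{flajolet} obtain asymptotics for random search trees from the dominant pole of a perturbed Riccati equation; see also~\cite{sinai} for related recurrences. The same idea settles the case $\lambda=\infty$ for generic initializations (Proposition~\ref{prop:exact}). Our main work concerns finite $\lambda$. There the forcing term is an infinite random series whose variances are produced by the solution itself, so no continuation beyond the circle of convergence is available.

\section{Self-correcting marching for low-SNR MRA over~$\SO(2)$}

We first describe the model and the algorithm, and reduce the low-SNR limit to a scalar recursion. We then state the results and outline the argument. All proofs are in the appendices.

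\subsection{Statistical model}

Fix Fourier coefficients $F[k]\in\C$, $k\geq1$, whose magnitudes $r_k=|F[k]|$ satisfy
\begin{equation}
\label{eq:flat}
0<r_-\leq r_k\leq r_+<\infty .
\end{equation}
At bandlimit $L$ we observe
\begin{equation}
Y_j[k]=F[k]e^{-ik\theta_j}+\mathcal{E}_j[k],\qquad 1\leq k\leq L,\quad 1\leq j\leq n,
\end{equation}
where the angles $\theta_j\sim\mathrm{Unif}[0,2\pi)$ and the noise terms $\mathcal{E}_j[k]\sim\mathcal{CN}(0,\sigma^2)$ are all independent. The zero frequency plays no role and is omitted. The error of an estimate is
\[
\Err_L(\widehat F)=\min_\alpha\sum_{k=1}^L\big|\widehat F[k]-F[k]e^{-ik\alpha}\big|^2,
\]
which should be compared with the signal energy, of order $L$. We write $\sgn z=z/|z|$, with $\sgn0=0$. Sums over $a+b=k$ run over ordered pairs of positive integers.

\subsection{Frequency marching with deferred normalization}

\subsubsection{The algorithm}

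As in~\cite{kbb}, the magnitudes are estimated by $\hat r_k^2=\max\{\frac1n\sum_j|Y_j[k]|^2-\sigma^2,0\}$. Given a reference $G[1],\ldots,G[k-1]$, the likelihood update of~\cite{kbb} is
\begin{equation}
\label{eq:Z}
Z_k(G)=\frac1n\sum_{j=1}^nY_j[k]\,\frac{\int_0^{2\pi}e^{ik\theta}H_{j,k}(\theta)\,d\theta}{\int_0^{2\pi}H_{j,k}(\theta)\,d\theta},
\qquad
H_{j,k}(\theta)=e^{\frac1{\sigma^2}\sum_{a<k}\Re(\overline{Y_j[a]}G[a]e^{-ia\theta})}.
\end{equation}
Their algorithm continues with $G[k]=\hat r_k\sgn Z_k(G)$. Algorithm~\ref{alg:main} keeps the modulus of $Z_k(G)$ until the sweep is over.

The sweep starts from a deterministic \emph{seed} $G[1],\ldots,G[m]$. We call the seed \emph{admissible} if $G[a]\neq0$ for $m/2\leq a\leq m$. The usual initialization is $m=1$ and $G[1]=1$, but an admissible seed need not bear any relation to the signal.

\begin{algorithm}[tb]
\caption{Frequency Marching with Deferred Normalization}
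\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\{Y_j\}_{j=1}^n$, $\sigma^2$, $L$, and a seed $G[1],\ldots,G[m]$.
\STATE Compute $\hat r_1,\ldots,\hat r_L$.
\FOR{$k=m+1$ \TO $L$}
\STATE $G[k]\leftarrow 8\sigma^4Z_k(G)\big/\big((k-1)\hat r_k^2\big)$, or $G[k]\leftarrow0$ if $\hat r_k=0$.
\ENDFOR
\RETURN $\widehat F[k]=\hat r_k\sgn G[k]$ for $k=1,\ldots,L$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Low-SNR limit of the sweep}

We measure the state of the sweep by $u_k=G[k]\overline{F[k]}$, so that $\sgn u_k$ is the phase error at frequency $k$.

\begin{lemma}[Limiting recursion]
\label{lem:limit}
Fix $L$ and a seed, and let $\sigma\to\infty$ with $n/\sigma^6\to\lambda\in(0,\infty]$. Then $(u_1,\ldots,u_L)$ converges in distribution to the first $L$ terms of the sequence defined by the seed and, for $k>m$, by
\begin{equation}
\label{eq:rec}
(k-1)u_k=\sum_{a+b=k}u_au_b+s_kg_k,\qquad s_k^2=\sum_{a+b=k}c_{ab}|u_a|^2|u_b|^2 .
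\end{equation}
Here the $g_k$ are independent $\mathcal{CN}(0,1)$ variables and $c_{ab}=2/(\lambda r_a^2r_b^2r_{a+b}^2)$. If $\lambda<\infty$ and the seed is admissible, then almost surely $s_k>0$ and $u_k\neq0$ for all $k>m$, and the outputs $\widehat F[k]$ converge jointly in distribution to $F[k]\sgn u_k$.
\end{lemma}

Appendix~\ref{app:limit} contains the proof. From now on, $u_k$ denotes the infinite sequence~\eqref{eq:rec}.

If $u_k=x^{-k}$ for some $x\neq0$, the output is exactly the signal rotated by $\arg x$. For small $\lambda$, the sweep starts far from all such sequences, even with the usual initialization. For example, if $r_k\equiv1$ then $u_2/u_1^2=1+\sqrt{2/\lambda}\,g_2$, whose phase is close to uniform.

\subsection{Self-correction of the frequency marching estimator}

As a benchmark, consider an oracle that performs step $k$ with perfect lower frequencies, that is, with $u_a=1$ for all $a<k$. By~\eqref{eq:rec}, it obtains
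\begin{equation}
\label{eq:oracle}
1+\frac{\tau_k}{k-1}\,g_k,\qquad\text{where}\quad\tau_k^2=\sum_{a+b=k}c_{ab}\asymp\frac k\lambda .
\end{equation}
Our main result is that the actual sweep eventually does as well.

\begin{thm}[Self-correction]
\label{thm:main}
Assume~\eqref{eq:flat}. For every $\lambda\in(0,\infty)$ and every admissible seed, there is almost surely a number $x_*=\rho e^{i\alpha}\neq0$ such that, for every $\delta>0$,
\begin{equation}
\label{eq:main}
u_kx_*^k=1+\frac{\tau_k}{k-1}\,g_ke^{ik\alpha}+O(k^{-1+\delta})\qquad\text{as }k\to\infty .
\end{equation}
In particular, the limiting output satisfies $F[k]\sgn u_k=F[k]e^{-ik\alpha}+O(\sqrt{\log k/k})$, and its error $\Err_L$ is $O(\log L)$.
\end{thm}

The number $x_*$ and the implied constants are random. The proof, given in Appendix~\ref{app:main}, works with the series
\[
U(x)=\sum_{k\geq1}u_kx^{k-1},\qquad q(x)=\sum_{k\geq2}\eta_kx^{k-2},\qquad \eta_k=(k-1)u_k-\sum_{a+b=k}u_au_b .
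\]
Thus $\eta_k=s_kg_k$ for $k>m$, while $\eta_2,\ldots,\eta_m$ record the mistakes in the seed. Comparing coefficients gives the Riccati equation
\begin{equation}
\label{eq:riccati}
U'=U^2+q .
\end{equation}
Wherever $q$ is analytic, a pole of $U$ at $x_i$ must have principal part $1/(x_i-x)$. This contributes $x_i^{-k}$ to $u_k$, which is an exact rotation of the signal. Errors can therefore move a pole, but cannot change its form.

It remains to show that a single pole dominates the noise, and this takes three steps. First, at infinitely many dyadic scales, there is a probability bounded away from zero that the noise creates a pole, after which the energy of $U$ stays concentrated forever. Second, concentration forces $U$ to have finitely many poles on its circle of convergence, and only weaker singularities besides. Third, the remaining noise almost surely breaks any tie between two poles.

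\begin{remark}[Missing low frequencies]
If the seed vanishes below $m/2$, the sweep never uses the observations at those frequencies, and~\eqref{eq:main} holds even if $F$ vanishes there. In contrast, the consistency theorem of~\cite{kbb} requires $F[k]\neq0$ from $k=1$ on.
\end{remark}

Once the high frequencies are right, they can be used to repair the low ones. Let
\begin{equation}
\label{eq:bisp}
\widehat B_{a,b}=\frac1n\sum_{j=1}^nY_j[a+b]\,\overline{Y_j[a]}\,\overline{Y_j[b]}
\end{equation}
be the empirical bispectrum, and let $\widehat B'$ be the same statistic for $n$ further observations. Put $\check F[a]=\widehat F[a]$ for $a>L/2$, and
\begin{equation}
\label{eq:back}
\check F[a]=\hat r_a\sgn\sum_{L/4<b\leq L/2}\overline{\widehat B'_{a,b}}\;\widehat F[a+b]\,\overline{\widehat F[b]}\qquad\text{for }a\leq L/2 .
\end{equation}

\begin{cor}[Recovery of all frequencies]
\label{cor:rate}
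There is a constant $C$, depending only on $r_\pm$, such that for every admissible seed and every $t>0$, if $n/\sigma^6\to\lambda\in(0,\infty)$ then
\[
\limsup_{L\to\infty}\;\limsup_{\sigma\to\infty}\;\PP\big\{\Err_L(\check F)\geq t/\lambda\big\}\leq C/t .
\]
\end{cor}

The corollary is proved in Appendix~\ref{app:rate}. Finally, in the regime $n/\sigma^6\to\infty$ of~\cite{kbb}, the recursion is deterministic and a generic wrong seed is forgotten exponentially fast.

\begin{prop}[Noiseless self-correction]
\label{prop:exact}
Let $\lambda=\infty$. For Lebesgue-almost every seed in $\C^m$, there are $x_*\neq0$ and $0<\gamma<1$ such that $u_kx_*^k=1+O(\gamma^k)$.
\end{prop}

The proof is in Appendix~\ref{app:exact}, where we also show that the conclusion fails for $(u_1,u_2)=(1,-1)$. Thus it is the noise that makes Theorem~\ref{thm:main} true for \emph{every} admissible seed.

\subsection{Computational complexity analysis}

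Algorithm~\ref{alg:main} evaluates the same integrals as the algorithm of~\cite{kbb}, so a sweep costs $O(nLN_\theta)$ operations with $N_\theta$ quadrature nodes. Our analysis treats these integrals as exact. Alternatively, one can replace $8\sigma^4Z_k(G)$ by its leading term $\sum_{a+b=k}\widehat B_{a,b}G[a]G[b]$. This version needs no quadrature, costs $O(nL^2)$, and has the same limit~\eqref{eq:rec}. Its output is unchanged by the rescaling $G[a]\mapsto x^aG[a]$ with $x>0$, which can be used to remove the exponential growth or decay of the reference. The backward pass~\eqref{eq:back} also costs $O(nL^2)$.

\section{Discussion and outlook}

\subsection{The locking frequency}

Theorem~\ref{thm:main} does not bound the frequency at which the asymptotic regime begins, and for small $\lambda$ this frequency may be very large. A heuristic count suggests that a fluctuation strong enough to create a pole has probability $e^{-\Theta(1/\lambda)}$ at each of about $k$ distinguishable angles. We therefore conjecture that locking occurs at $k=e^{\Theta(1/\lambda)}$, but we have not proved either bound. We also make no claim that marching uses the fewest possible observations.

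\subsection{Other marching schemes}

The proof relies on the exact equation~\eqref{eq:riccati} and on the two-sided bound~\eqref{eq:flat}. It does not decide whether the original algorithm of~\cite{kbb}, which normalizes at every step, is also self-correcting. Nor does it cover decaying spectra or the Procrustes updates over $\SO(3)$. A result for $\SO(3)$ would be a step toward explaining why cryo-EM pipelines that gradually increase the resolution can succeed from poor initial models.

\appendix

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

\begin{proof}
The ratio of integrals in~\eqref{eq:Z} is a smooth function $\Psi$ of the variables $t_a=\overline{Y_j[a]}G[a]/\sigma^2$, $a<k$. Its derivatives of each order are bounded, because they are joint cumulants of bounded random variables. Hence
\[
\Psi(t)=\frac18\sum_{a+b=k}t_at_b+P_3(t)+P_4(t)+P_5(t)+O(|t|^6),
\]
where $P_d$ is homogeneous of degree $d$ in $t$ and $\bar t$. The quadratic term is the one found in~\cite{kbb}. For $G$ in a bounded set, the remainder contributes $O_\PP(\sigma^4\cdot\sigma\cdot\sigma^{-6})$ to $\sigma^4Z_k(G)$.

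The contribution of $P_d$ is a polynomial in $G$ and $\overline G$. Up to a constant, each coefficient is $\sigma^{4-2d}$ times the empirical mean of a product of $Y_j[k]$ with $d$ factors $Y_j[a]$ or $\overline{Y_j[a]}$, $a<k$. Split these $d$ factors into signal and noise. A term with fewer than two signal factors has mean zero, since $\mathcal{E}_j[k]$ is independent of the other factors and the frequency $k$ in $e^{-ik\theta_j}$ cannot cancel. So the empirical mean has expectation $O(\sigma^{d-2})$, and its standard deviation is $O(\sigma^{d+1}/\sqrt n)=O(\sigma^{d-2})$. The contribution of $P_d$ is therefore $O_\PP(\sigma^{2-d})$. Uniformly for bounded $G$, we obtain
\[
8\sigma^4Z_k(G)=\sum_{a+b=k}\widehat B_{a,b}G[a]G[b]+o_\PP(1).
\]

Next, $\E\widehat B_{a,b}=F[a+b]\overline{F[a]F[b]}$. In~\eqref{eq:bisp}, only the products of three noise terms have fluctuations that do not vanish in the limit. For distinct unordered pairs $\{a,b\}$ these products are orthogonal, and all their pseudo-covariances vanish. By the central limit theorem, jointly in distribution,
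\begin{equation}
\label{eq:clt}
\widehat B_{a,b}\to F[a+b]\overline{F[a]F[b]}+\lambda^{-1/2}\xi_{ab}.
\end{equation}
Here $\xi_{ab}=\xi_{ba}$, and the variables with $a\leq b$ are independent circular Gaussians, of variance $1$ if $a<b$ and $2$ if $a=b$. Also $\hat r_k\to r_k$ in probability. By induction on $k$ and the continuous mapping theorem, the limit of the sweep satisfies
\[
(k-1)u_k=\sum_{a+b=k}u_au_b+\frac{1}{\sqrt\lambda\,F[k]}\sum_{a+b=k}\xi_{ab}G[a]G[b].
\]
The variables $\xi_{ab}$ with $a+b=k$ are independent of $G[1],\ldots,G[k-1]$. Conditionally on the past, the last term is therefore $\mathcal{CN}(0,s_k^2)$, which gives~\eqref{eq:rec}.

If $\lambda<\infty$ and the seed is admissible, the term $a=\lfloor k/2\rfloor$ shows inductively that $s_k>0$, and hence that $u_k\neq0$ almost surely. The last assertion follows because $\sgn$ is continuous away from zero.
\end{proof}

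\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The signal and $\lambda$ enter only through bounds $0<c_-\leq c_{ab}\leq c_+<\infty$. We write $w_k=|u_k|^2$, let $\cF_k$ be the $\sigma$-algebra generated by $u_1,\ldots,u_k$, and let $\rho$ be the radius of convergence of $U$. The part of $q$ with indices $k\leq K$ is denoted by $q_{\leq K}$. Constants $c,C$ may change from line to line. We use L\'evy's zero--one law twice: $\PP(\mathcal{G}\mid\cF_k)\to1_{\mathcal{G}}$ almost surely, for every event $\mathcal{G}$ determined by the sequence.

\subsection{Three lemmas on the Riccati equation}

In this subsection, $U$ is an arbitrary analytic function, $q=U'-U^2$, and unsubscripted constants are absolute. On a convex domain $\Omega\ni x_0$, the function $\psi=\exp(-\int_{x_0}^xU)$ has no zeros and solves $\psi''=-q\psi$. Put $v=U(x_0)$. Suppose that $\Omega$ lies within distance $\ell$ of $x_0$, and that $Q=\ell^2\sup_\Omega|q|\leq1$. Taylor's formula along segments first gives $|\psi|\leq2(1+\ell|v|)$, and then
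\begin{equation}
\label{eq:taylor}
|\psi(x)-1+v(x-x_0)|\leq(1+\ell|v|)Q,\qquad \ell\,|\psi'(x)+v|\leq2(1+\ell|v|)Q .
\end{equation}

\begin{lemma}[Local bound]
\label{lem:local}
If $U$ is analytic on the disc $|x-x_0|<d$, then $|U(x_0)|\leq\max\{2/d,\;4\sup|q|^{1/2}\}$, with the supremum taken over that disc.
\end{lemma}

\begin{proof}
Otherwise, apply~\eqref{eq:taylor} to the disc of radius $\ell=2/|v|<d$, for which $Q<1/4$. On its boundary, $\psi$ differs from $1-v(x-x_0)$ by less than $3/4$, while this linear function has modulus at least $1$. By Rouch\'e's theorem $\psi$ has a zero, a contradiction.
\end{proof}

\begin{lemma}[Contraction of the energy]
\label{lem:contract}
Let $U=\sum u_kx^{k-1}$ be analytic on the unit disc, write $q=\sum\eta_kx^{k-2}$, and put
\[
h(y)=y^2\sum_k|u_k|^2e^{-2ky},\qquad J(y)=y^4\sum_k|\eta_k|^2e^{-1.9ky}.
\]
There is an absolute constant $C_0$, and for each $T\geq2$ a constant $C_T\geq1$, such that
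\[
h(y)\leq\frac{C_0}{T}\,h(Ty)+C_TJ(y)\qquad\text{for }0<y\leq\frac1{100T}.
\]
\end{lemma}

\begin{proof}
Let $\ell=Ty$, $x_0=e^{-\ell+i\theta_0}$ and $v=U(x_0)$. Consider the convex set and the arc
\[
\Omega=\{|x-x_0|<3\ell,\ |x|<e^{-0.97y}\},\qquad I=\{e^{-y+i\theta}:|\theta-\theta_0|\leq\ell\},
\]
and put $Q=9\ell^2\sup_\Omega|q|$. The arc lies within distance $2\ell$ of $x_0$. The set $\Omega$ contains the disc of radius $\ell/3$ about $x_0$ and the discs of radius $y/50$ about the points of $I$. By Lemma~\ref{lem:local},
\begin{equation}
\label{eq:crude}
\ell|v|\leq C(1+\sqrt Q),\qquad \ell\,|U|\leq C(T+\sqrt Q)\quad\text{on }I .
\end{equation}
We claim that
\begin{equation}
\label{eq:arc}
\frac1{2\ell}\int_I|U|^2\,d\theta\leq CT|v|^2+C_TQ^2/\ell^2 .
\end{equation}
Fix a small absolute constant $c$. If $Q>c/T$, the claim follows from~\eqref{eq:crude}. Otherwise, \eqref{eq:taylor} gives $\psi=1-v(x-x_0)+O(Q)$ and $\psi'=-v+O(Q/\ell)$ on $I$, and there are two cases.

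If $\ell|v|\leq1/4$, then $|\psi|\geq1/4$ on $I$. So $|U|=|\psi'/\psi|\leq4|v|+CQ/\ell$, which proves~\eqref{eq:arc}. If $\ell|v|>1/4$, then $1/U=x_1-x+O(Q\ell)$ with $x_1=x_0+1/v$. Moreover $Q\ell\leq y\leq C/|U|$ by~\eqref{eq:crude}. Hence $|U|\leq C/(|x-x_1|+y)$ on $I$, and the left side of~\eqref{eq:arc} is at most $C/(y\ell)\leq16CT|v|^2$.

By the sub-mean value property, $\sup_\Omega|q|^2$ is at most $Cy^{-2}$ times the area integral of $|q|^2$ over the $(y/100)$-neighborhood of $\Omega$. This neighborhood has area $O(\ell^2)$ and lies in $|x|\leq e^{-0.95y}$. Since circular means of $|q|^2$ increase with the radius, the average of $Q^2$ over $\theta_0$ is at most $C_TJ(y)$. Now average~\eqref{eq:arc} over $\theta_0$, multiply by $y^2$, and apply Parseval's identity.
\end{proof}

The third lemma exhibits forcing terms for which every solution has a pole. It belongs to the oscillation theory of $\psi''+q\psi=0$ developed by Bank and Laine~\cite{bank}; we give a direct proof.

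\begin{lemma}[Forcing a pole]
\label{lem:force}
There are $R\geq1$ and $\epsilon_0>0$ with the following property. If $\mu$ is a probability measure on $[1,2]$ and $\widehat\mu(z)=\int e^{sz}\mu(ds)$, then no analytic function $U$ on $|z|<R$ satisfies $|U'-U^2-\widehat\mu|\leq\epsilon_0$ throughout this disc.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $R\to\infty$ and $\epsilon_0\to0$. By Lemma~\ref{lem:local}, they satisfy $|U(z)|\leq Ce^{|z|}$ for $|z|<R-1$. Weak compactness and Montel's theorem give a probability measure $\mu$ on $[1,2]$ and an entire $U$ of exponential type with $U'=U^2+\widehat\mu$. The function $U^\#(z)=\overline{U(\bar z)}$ solves the same equation.

If $U=U^\#$, then $U$ is real and $U'\geq U^2+1$ on $[0,\infty)$, so $U$ blows up. Hence $V=U-U^\#$ is not identically zero. It solves $V'=(U+U^\#)V$, so it has no zeros, and Hadamard's theorem gives $V=e^{az+b}$. It follows that $U=(a+V)/2$ and $\widehat\mu=-(a^2+V^2)/4$.

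As $z\to-\infty$ on the real axis, $\widehat\mu(z)\to0$, so $e^{2az+2b}\to-a^2$. An exponential with $a\neq0$ cannot have a finite nonzero limit. If $a=0$, then $\widehat\mu$ is the constant $\widehat\mu(0)=1$, which is also impossible.
\end{proof}

\subsection{Concentration of the energy}

We return to the random sequence~\eqref{eq:rec}. Constants may now depend on $c_\pm$ and on the seed.

\begin{lemma}
\label{lem:energy}
Almost surely, $0<\rho<\infty$ and $\sum_{k\leq K}w_k\rho^{2k}=O(K^{1+\delta})$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Almost surely $|g_k|=O(\log k)$, so for a random constant $A$,
\begin{equation}
\label{eq:majorant}
|u_k|\leq\frac{A\log k}{k}\sum_{a+b=k}|u_a||u_b|\qquad(k>m).
\end{equation}
Comparison with the Catalan recursion shows that $\rho>0$. Fix $\delta\in(0,1)$, and let $\mathcal{G}$ be the event that $\rho<\infty$ and the stated bound holds. We bound the conditional probability of $\mathcal{G}$ from below by a change of measure.

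Put $K_i=2^im$, $I_0=\{1,\ldots,m\}$, and $I_i=(K_{i-1},K_i]$ for $i\geq1$. Define the block radii $\rho_i>0$ and the energies $E_i$ by
\[
\sum_{k\in I_i}w_k\rho_i^{2k}=K_i^2,\qquad E_i(r)=K_i^{-2}\sum_{k\leq K_i}w_kr^{2k}.
\]
At any radius below $\rho$ the block sums tend to zero, so $\rho\leq\liminf\rho_i$. We write $\br{x}=1+|x|$ and $\varphi(x)=\max\{x^{0.9},x^{1.1}\}$.

In Steps 1 and 2 we allow a more general law, under which $\eta_k=s_kg_k+\pi_k$ for $k>m$. Here $\pi_k$ is $\cF_{k-1}$-measurable, and $g_k$ is $\mathcal{CN}(0,1)$ given $\cF_{k-1}$. No constant depends on the shifts $\pi_k$.

\medskip\noindent\emph{Step 1: one control variable for each block.}
We construct $\cF_{K_{i+1}}$-measurable variables $\Xi_i\geq1$ with $\E[\Xi_i\mid\cF_{K_i}]\leq C$ such that, for all $r>0$,
\begin{gather}
(\rho_{i+1}/\rho_i)^{K_i}\leq\Xi_i,\label{eq:xi1}\\
K_i^{-4}\sum_{k\in I_{i+1}}|s_kg_k|^2r^{2k}\leq C\,\Xi_i\,\br{K_i\log(r/\rho_i)}^{0.1}\,\varphi\big(E_i(r)E_{i+1}(r)\big).\label{eq:xi2}
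\end{gather}

Write $w_k=s_k^2\gamma_k/(k-1)^2$. Then $\gamma_k=|g_k+\zeta_k|^2$ for an $\cF_{k-1}$-measurable $\zeta_k$. Since the density of $g_k$ is at most $1/\pi$,
\begin{equation}
\label{eq:smallball}
\PP(\gamma_k<\epsilon\mid\cF_{k-1})\leq\epsilon,\qquad \E[\gamma_k^{-1/2}\mid\cF_{k-1}]\leq3 .
\end{equation}
Let $p$ be the probability vector on $I_{i+1}$ with $p_k$ proportional to $\rho_i^{2k}\sum w_aw_b$, summed over $a,b\in I_i$ with $a+b=k$. It is $\cF_{K_i}$-measurable. Its normalizing constant is $K_i^4$ for $i\geq1$, and a positive constant for $i=0$. Hence
\[
\sum_{k\in I_{i+1}}w_k\rho_i^{2k}\geq cK_{i+1}^2\sum_kp_k\gamma_k .
\]
The definition of $\rho_{i+1}$ and Jensen's inequality give $(\rho_{i+1}/\rho_i)^{K_i}\leq1+C\sum_kp_k\gamma_k^{-1/2}$.

Next, for $d\in\mathbb{Z}$ and $k\in I_{i+1}$, put
\[
a_k=K_i^{-4}s_k^2(\rho_ie^{d/K_i})^{2k},\qquad A_k=\sum_{K_i<l\leq k}a_l,\qquad X_d=\sum_{k\in I_{i+1}}\frac{a_k}{\varphi(A_k)}|g_k|^2 .
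\]
The weights $a_k/\varphi(A_k)$ are predictable, and their sum is at most $\int_0^\infty dx/\varphi(x)=20$. By H\"older's inequality, $\E[X_d^{20}\mid\cF_{K_i}]\leq C$. We set
\[
\Xi_i=1+C\sum_kp_k\gamma_k^{-1/2}+\sum_{d\in\mathbb{Z}}\br{d}^{-2}X_d^{20}.
\]
Then~\eqref{eq:xi1} holds, and $\sum a_k|g_k|^2\leq X_d\,\varphi(A_{K_{i+1}})\leq\br{d}^{0.1}\Xi_i\,\varphi(A_{K_{i+1}})$. If $a+b\in I_{i+1}$, then $\min\{a,b\}\leq K_i$, so $A_{K_{i+1}}\leq CE_i(r)E_{i+1}(r)$ at $r=\rho_ie^{d/K_i}$. This proves~\eqref{eq:xi2} for these radii. Rounding a general radius to one of them changes each $r^{2k}$ by a factor of at most $e^4$, so~\eqref{eq:xi2} holds for all $r$.

\medskip\noindent\emph{Step 2: the noise is superlinear in the energy.}
Fix $j$ and $B$, and suppose that
\begin{equation}
\label{eq:good}
\Xi_i\leq B\br{i-j}^2\qquad\text{for all }i\geq0 .
\end{equation}
We write $\Lambda_i$ for any quantity of the form $C_B\br{i-j}^C$, and $\Lambda(y)$ for any quantity of the form $C_B\br{\log(yK_j)}^C$. By~\eqref{eq:xi1}, for $l\geq i$ we have $(\rho_l/\rho_i)^{K_i}\leq\prod_{s\geq i}\Xi_s^{2^{i-s}}\leq\Lambda_i$. The same bound holds with $\rho$ in place of $\rho_l$. In particular $\rho<\infty$, and
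\begin{equation}
\label{eq:block}
\sum_{k\in I_i}w_kr^{2k}\leq\Lambda_iK_i^2\qquad\text{if }r\leq\rho,\text{ or if }r=\rho_l\text{ with }l\geq i .
\end{equation}

Let $r\leq\rho$ and $d=K_i\log(\rho_i/r)$. We claim that
\begin{equation}
\label{eq:depth}
\br{d}\,E_i(r)\leq\Lambda_i .
\end{equation}
Summing~\eqref{eq:block} over blocks gives $E_i(r)\leq\Lambda_i$. If $d\leq0$, then $e^{|d|}\leq\Lambda_i$, and the claim follows. If $d>0$, we use $de^{-2dk/K_i}\leq K_i/k$ and~\eqref{eq:block} to get
\[
dE_i(r)\leq K_i^{-1}\sum_{k\leq K_i}\frac{w_k\rho_i^{2k}}k\leq C\sum_{l\leq i}2^{l-i}\Lambda_l\leq\Lambda_i .
\]
By~\eqref{eq:depth} and $E_i\leq4E_{i+1}$, the right side of~\eqref{eq:xi2} is at most $\Lambda_iE_i(r)^{0.8}E_{i+1}(r)^{0.9}\leq\Lambda_iE_{i+1}(r)^{3/2}$, for every $r\leq\rho$.

Now fix $r\leq\rho$, and let $h$ and $J$ be the functions of Lemma~\ref{lem:contract} for the sequence $u_kr^k$. For $y\leq1$, \eqref{eq:block} gives $h(y)\leq\Lambda(y)$. We apply the preceding noise bound at the radius $re^{-0.9y}$, where $E_{i+1}\leq h(0.9y)/(yK_i)^2$, and obtain
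\begin{equation}
\label{eq:superlinear}
y^4\sum_{k>m}|s_kg_k|^2r^{2k}e^{-1.9ky}\leq h(0.9y)^{3/2}\sum_{i\geq0}\Lambda_i\,yK_i\,e^{-0.1yK_i}\leq\Lambda(y)\,h(y)^{6/5}.
\end{equation}
The last step uses H\"older's inequality in the form $h(0.9y)\leq Ch(y)^{4/5}h(y/2)^{1/5}$.

\medskip\noindent\emph{Step 3: the change of measure.}
Fix $B_0$, put $K=K_j$, and condition on a past $\cF_K$ for which
\begin{equation}
\label{eq:start}
\sum_{i<j}\Xi_i\br{i-j}^{-2}\leq B_0 .
\end{equation}
By Markov's inequality, there is $B=B(B_0)$ such that~\eqref{eq:good} has conditional probability at least $0.9$, whatever shifts are used after time $K$. Choose $T\geq2$ with $C_0T^{-\delta}\leq1/4$. We shall choose large constants $t$, $D$ and $N$, in this order and independently of $j$, with $N$ a power of two. Finally, $j$ is assumed to be large. Put
\[
K'=NK,\qquad \bar r=\rho_je^{-D/K}.
\]

We first show that the noise on $(K',2K']$ is spread over many frequencies. Precisely, on an event $\mathcal{A}\in\cF_{K'}$ of probability at least $0.9$, there is an $\cF_{K'}$-measurable probability vector $\mu$ on $(K',2K']$ with
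\begin{equation}
\label{eq:diffuse}
\mu_k\leq4/N,\qquad s_k^2\bar r^{2k}\geq c_{N,D}\,K'^4\mu_k .
\end{equation}
Consider an auxiliary random walk started at zero, whose independent steps take the value $a\in I_j$ with probability $f_a=w_a\rho_j^{2a}/K^2$. Call a site $k\in(K,K']$ bad if $\gamma_k<1/(40N)$. The walk visits at most $2N$ sites of $(K,K']$. Let $\mathcal{A}$ be the event that, given $\cF_{K'}$, the walk avoids all bad sites with probability at least $1/2$. By~\eqref{eq:smallball} and Markov's inequality, $\mathcal{A}$ has probability at least $0.9$.

Let $\nu_k$ be the probability that the walk visits $k$ without meeting a bad site up to and including $k$. If $k\in(K,K']$ is not bad, then $\nu_k=\sum_af_a\nu_{k-a}$ and
\[
w_k\rho_j^{2k}\geq cN^{-3}\sum_{a\in I_j}f_a\,w_{k-a}\rho_j^{2(k-a)} .
\]
By induction, $w_k\rho_j^{2k}\geq(cN^{-3})^{2k/K}K^2\nu_k$ for $1\leq k\leq K'$. The walk visits $(K'/2,K']$ at least $N/2$ times, so on $\mathcal{A}$ the sum of $\nu_k$ over this interval is at least $N/4$. Restrict $\nu$ to the interval, normalize it, and let $\mu$ be its convolution square. Since $\nu_k\leq1$, this gives~\eqref{eq:diffuse}.

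Let $R$ be as in Lemma~\ref{lem:force}. On the circle $|x_0|=\bar re^{-3R/K'}$, choose $x_0$ measurably so as to minimize the area integral of $|q_{\leq K'}(x_0(1+z/K'))|^2$ over $|z|<2R$. Let $\QQ$ be the law with shifts
\[
\pi_k=1_{\mathcal{A}}\,K'^2\mu_kx_0^{-k}\quad\text{for }K'<k\leq2K',\qquad \pi_k=0\quad\text{otherwise}.
\]
By~\eqref{eq:diffuse}, $|\pi_k|^2/s_k^2\leq C_*\mu_k$ with $C_*=e^{12R}/c_{N,D}$. Hence $\E_\PP(d\QQ/d\PP)^2\leq e^{2C_*}$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:tilt}
\PP(\mathcal{G}\mid\cF_K)\geq e^{-2C_*}\,\QQ(\mathcal{G}\mid\cF_K)^2 .
\end{equation}

\medskip\noindent\emph{Step 4: decay of the energy under $\QQ$.}
Assume~\eqref{eq:good}, and define $h$ and $J$ with $r=\min\{\rho,\bar r\}$. Put $y_0=t/K$ and $\beta(y)=t^{-1}(y/y_0)^{1-\delta}$. We claim that
\begin{equation}
\label{eq:barrier}
h(y)\leq\beta(y)\quad\text{and}\quad J(y)\leq\beta(y)\qquad\text{for }0<y\leq y_0 .
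\end{equation}
For $y\in[y_0,Ty_0]$, we bound the terms $k\leq K$ by~\eqref{eq:depth} and the others by~\eqref{eq:block}. This gives $h(y)\leq C_B(Tt)^2(D^{-1}+e^{-t})$, which is less than $\beta(y)$ once $t$ and then $D$ are large.

For $y\leq y_0$, the noise, the shifts and the seed contribute three terms to $J$. By~\eqref{eq:superlinear}, \eqref{eq:diffuse} and $(\rho/\rho_0)^m\leq\Lambda_0$,
\[
J(y)\leq\Lambda(y)h(y)^{6/5}+\frac CN(yK')^4e^{-yK'}+C_B\,j^Cy^4 .
\]
For the first term, $\sup_{y\leq y_0}\Lambda(y)\beta(y)^{1/5}\leq C_{B,\delta}(\log t)^Ct^{-1/5}$. The second term is at most $CN^{-1}(yK')^{1-\delta}\leq Ct^2N^{-\delta}\beta(y)$. The third is at most $C_Bj^Ct^5K^{-4}\beta(y)$. For large $t$, $N$ and $j$, we therefore have
\[
h(y)\leq\beta(y)\quad\Longrightarrow\quad C_TJ(y)\leq\beta(y)/4\qquad(y\leq y_0).
\]
If~\eqref{eq:barrier} failed, there would be a largest $y<y_0$ with $h(y)=\beta(y)$. At this point Lemma~\ref{lem:contract} gives $\beta(y)\leq C_0T^{-1}\beta(Ty)+\beta(y)/4\leq\beta(y)/2$, a contradiction.

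\medskip\noindent\emph{Step 5: the shifts force $\rho<\bar r$.}
Suppose that $\mathcal{A}$ and~\eqref{eq:good} hold and that $\rho\geq\bar r$. Put $r'=\bar re^{-1/K'}$ and $\epsilon=\beta(1/K')\leq N^{-(1-\delta)}$. By~\eqref{eq:barrier},
\begin{equation}
\label{eq:quiet}
\sum_k|\eta_k|^2r'^{2k}\leq\epsilon K'^4,\qquad \sum_{k>m}s_k^2r'^{2k}\leq c_+\epsilon^2K'^4 .
\end{equation}
The points $x=x_0(1+z/K')$ with $|z|<2R$ satisfy $|x|\leq r'<\rho$. Hence $\widetilde U(z)=(x_0/K')U(x)$ is analytic on this disc, and $\widetilde U'-\widetilde U^2=(x_0/K')^2q(x)$. We split the right side into three parts.

The shifts contribute $\sum_k\mu_k(1+z/K')^{k-2}=\sum_k\mu_ke^{zk/K'}+O(1/K')$. The terms with $k\leq K'$ have squared $L^2$ norm at most $C\epsilon$ on the disc, by~\eqref{eq:quiet} and because the minimum over $x_0$ is at most the average. The remaining terms are $s_kg_k$ with $k>K'$. Stop this series just before $\sum s_k^2r'^{2k}$ exceeds $c_+\epsilon^2K'^4$. The stopped series has orthogonal increments, so its squared $L^2$ norm has expectation at most $C\epsilon^2$. When~\eqref{eq:quiet} holds, it is the full series.

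By Markov's inequality and the sub-mean value property, outside an event of $\QQ$-probability $0.1$ we obtain
\[
\Big|\widetilde U'-\widetilde U^2-\sum_k\mu_ke^{zk/K'}\Big|\leq C\sqrt\epsilon+C/K'\qquad\text{on }|z|<R .
\]
For large $N$, this contradicts Lemma~\ref{lem:force}. Thus, with $\QQ$-probability at least $0.7$, both~\eqref{eq:good} and $\rho<\bar r$ hold. In that case $r=\rho$ in~\eqref{eq:barrier}, so $\mathcal{G}$ occurs.

By~\eqref{eq:tilt}, $\PP(\mathcal{G}\mid\cF_{K_j})\geq c(B_0,\delta)>0$ whenever $j$ is large and~\eqref{eq:start} holds. Under $\PP$, the sums in~\eqref{eq:start} have bounded expectation, so their lower limit is almost surely finite by Fatou's lemma. Hence $\limsup_j\PP(\mathcal{G}\mid\cF_{K_j})>0$ almost surely, and L\'evy's law gives $\PP(\mathcal{G})=1$.
\end{proof}

\subsection{Finitely many poles}

\begin{lemma}
\label{lem:poles}
Almost surely, there are $M\geq1$ and distinct points $x_1,\ldots,x_M$ of modulus $\rho$ such that, for every $\delta>0$,
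\begin{gather}
\sup_{|x|\leq\rho(1+1/K)}\Big|\sum_{k\leq K}\eta_kx^k\Big|=O(K^{1+\delta}),\label{eq:partial}\\
U(x)=\sum_{i=1}^M\frac1{x_i-x}+O\big((\rho-|x|)^{-\delta}\big)\qquad(|x|<\rho),\label{eq:polar}\\
u_k=\sum_{i=1}^Mx_i^{-k}+\frac{s_kg_k}{k-1}+O(\rho^{-k}k^{-1+\delta}),\qquad s_k=O(\rho^{-k}k^{1/2}).\label{eq:coef}
\end{gather}
\end{lemma}

\begin{proof}
We may take $\delta$ small. For~\eqref{eq:partial} we use a martingale form of the Salem--Zygmund argument~\cite{salem}. For deterministic $x$, the exponential martingale inequality gives
\[
\PP\Big\{\Big|\sum_{m<k\leq K}s_kg_kx^k\Big|>K^{1+\delta},\ \sum_{m<k\leq K}s_k^2|x|^{2k}\leq K^{2+\delta}\Big\}\leq4e^{-K^\delta/2}.
\]
By the Borel--Cantelli lemma, for large $K$ this event occurs at no point of the square lattice of mesh $K^{-3}$ in $|x|\leq K$. By Lemma~\ref{lem:energy}, for large $K$ the variance condition holds throughout $|x|\leq\rho(1+2/K)$, and the derivative of the sum is $O(K^3)$ there. This proves~\eqref{eq:partial}.

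The rest of the argument is pathwise, so we rescale to $\rho=1$ and write $y=1-|x|$. Summation by parts gives $q=O(y^{-1-\delta})$. Since $y|q|$ is integrable along radii, Gronwall's inequality shows that every solution of $\psi''=-q\psi$ is bounded. Its derivative is then $O(y^{-\delta})$. By a theorem of Hardy and Littlewood~\cite[Theorem 5.1]{duren}, an analytic function with this derivative bound extends to a H\"older function of exponent $1-\delta$ on the closed disc.

Take $\psi=\exp(-\int_0^xU)$ and a second solution $\chi$ with $\psi'\chi-\psi\chi'=1$. They have no common boundary zero, since the Wronskian would be $O(y^{1-2\delta})$ along the corresponding radius. Near a boundary zero $x_i$ of $\psi$, the quotient $f=\psi/\chi$ therefore has the nonvanishing H\"older derivative $1/\chi^2$. So $f(x)=f'(x_i)(x-x_i)(1+O(|x-x_i|^{1-\delta}))$. The zeros of $\psi$ in the closed disc are thus isolated, and finite in number. Near them we use $U=-f'/f-\chi'/\chi$, and elsewhere $U=-\psi'/\psi$. This proves~\eqref{eq:polar}, possibly with $M=0$.

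Write $u_k=v_k+e_k$, where $v_k=\sum_ix_i^{-k}$. Parseval's identity and Cauchy's formula on the circle of radius $1-1/K$ give
\[
\sum_{k\leq K}|e_k|^2=O(K^{2\delta}),\qquad \sup_{|x|=1}\Big|\sum_{k\leq K}e_kx^k\Big|=O(K^\delta\log K).
\]
These bounds control the sums $\sum e_ae_b$ and $\sum v_ae_b$ over $a+b=k$, while $\sum v_av_b=(k-1)v_k+O(1)$. Hence $\sum u_au_b=(k-1)v_k+O(k^{2\delta})$. As $\delta$ is arbitrary, this is the first part of~\eqref{eq:coef}. From $u_k=O(k^\delta)$ we get $s_k=O(k^{1/2+2\delta})$. Therefore $u_k-v_k\to0$, the $u_k$ are bounded, and $s_k=O(k^{1/2})$.

Suppose that $M=0$. Then $u_k=O(k^{-1/2+\delta})$, and two applications of~\eqref{eq:majorant} show that $S=\sum|u_k|$ is finite. Choose $k_0\geq m$ such that $A\log k/k\leq1/(8S)$ for $k>k_0$, and choose $r>1$ with $\sum_{k\leq k_0}|u_k|r^k\leq2S$. By~\eqref{eq:majorant} and induction, $\sum_{k\leq K}|u_k|r^k\leq2S+(4S)^2/(8S)=4S$ for all $K$. This contradicts $\rho=1$.
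\end{proof}

\subsection{Uniqueness of the pole}

\begin{lemma}
\label{lem:unique}
Almost surely, $M=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the noise distinguishes any two poles.}
Suppose that $M\geq2$, and put $\omega=x_2/x_1$. We claim that
\begin{equation}
\label{eq:variance}
\sum_{K<k\leq2K}s_k^2\rho^{2k}|1-\omega^k|^2\asymp K^\kappa\qquad(K\to\infty),
\end{equation}
where either $\kappa=2$, or $\kappa=1$ and $\omega$ is a root of unity. Rescale to $\rho=1$, and let $n_\zeta$ be the number of pairs $(i,l)$ with $x_l/x_i=\zeta$. By~\eqref{eq:coef}, $w_k=\sum_\zeta n_\zeta\zeta^k+o(1)$, so $\sum_{a+b=k}w_aw_b=k\sum_\zeta n_\zeta^2\zeta^k+o(k)$. It follows that
\[
\sum_{K<k\leq2K}|1-\omega^k|^2\sum_{a+b=k}w_aw_b=3(M^2-n_\omega^2)K^2+o(K^2).
\]
If $n_\omega<M$, this gives~\eqref{eq:variance} with $\kappa=2$.

If $n_\omega=M$, multiplication by $\omega$ permutes the poles. Then $\omega$ has a finite order $d\geq2$, and $\sum_ix_i^{-k}=0$ for $d\nmid k$. For such $k$, every pair $a+b=k$ has a member not divisible by $d$, so
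\[
s_k^2\leq C\sum_{a<k,\ d\nmid a}w_a .
\]
For $d\nmid k$, we start from $u_k=O(k^{-1/2+\delta})$ and alternate this inequality with~\eqref{eq:coef}. We obtain $s_k=O(k^\delta)$, then $u_k=O(k^{-1+2\delta})$, and then $s_k=O(1)$. This is the upper bound with $\kappa=1$. For the lower bound, fix $a>m$ with $d\nmid a$. Then $s_{a+b}^2\geq c_-w_aw_b$, and $w_b$ has the positive average $dM$ along the multiples $b$ of $d$.

\medskip\noindent\emph{Step 2: comparing two paths with the same past.}
Fix $\delta=0.01$. Up to a null set, $\{M\geq2\}$ is covered by countably many events $\mathcal{T}$ of the following kind. We fix an integer $B$, two disjoint discs $\Delta_1,\Delta_2$ with rational centers and radii, the value of $\kappa$, and, if $\kappa=1$, the value of $\omega$. On $\mathcal{T}$ we require that:
\begin{itemize}
\item $1/B\leq\rho\leq B$, and $|u_k|\rho^k\leq B$ for all $k$;
\item for $i=1,2$, we have $x_i\in\Delta_i$, and $|U(x)-1/(x_i-x)|\leq B(\rho-|x|)^{-\delta}$ at the points $|x|<\rho$ of the concentric disc of twice the radius;
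\item \eqref{eq:partial} holds with constant $B$, and~\eqref{eq:variance} holds with constants $B^{\pm1}$ for $K\geq B$.
\end{itemize}
It suffices to prove that $\PP(\mathcal{T})=0$. All implied constants below depend only on the data defining $\mathcal{T}$ and on $c_\pm$.

Let $K$ be large, and take two paths $u,\tilde u$ in $\mathcal{T}$ that agree up to index $K$. Put
\[
\Theta(z)=\sum_{k>K}\frac{2\eta_kz^{k+1}}{k^3-k},
\]
and mark the quantities of the second path by tildes. We claim that, for $i=1,2$,
\begin{equation}
\label{eq:compare}
x_i-\tilde x_i=O(K^{-1.97}),\qquad x_i+\Theta(x_i)=\tilde x_i+\widetilde\Theta(\tilde x_i)+O(K^{-2.9}).
\end{equation}
By symmetry, assume that $\rho\leq\tilde\rho$. Let $y=K^{-1+\delta}$ and $x=(1-y)x_i$. At $x$, the terms $k>K$ of all our series are smaller than any power of $K$, and hence so is $U(x)-\widetilde U(x)$. Thus $1/(x_i-x)-1/(\tilde x_i-x)=O(y^{-\delta})$, and $x_i-\tilde x_i=O(y^{2-\delta})$. This is the first claim.

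By~\eqref{eq:riccati}, $(z+1/U)'=-q/U^2$. On the segment from $x$ to $x_i$, we have $q(z)=O(|x_i-z|^{-1-\delta})$ and $1/U(z)=(x_i-z)(1+O(|x_i-z|^{1-\delta}))$. Integration gives
\[
x_i+\int_x^{x_i}q(z)(x_i-z)^2\,dz=x+\frac1{U(x)}+O(y^{3-2\delta}).
\]
The same formula holds for the second path, because the segment from $x$ to $\tilde x_i$ is nontangential. The two right sides differ by $O(K^{-2.9})$.

The polynomial $q_{\leq K}$ is common to both paths, and it is $O(K^{1+\delta})$ on $|z|\leq\rho(1+1/K)$. Its contributions to the two integrals therefore differ by $O(K^{1+\delta}y^2|x_i-\tilde x_i|)=O(K^{-2.9})$. For the terms $k>K$, we can move the lower endpoint from $x$ to $0$ with negligible error. Since $\int_0^{x_i}z^{k-2}(x_i-z)^2dz=2x_i^{k+1}/(k^3-k)$, the second claim follows.

\medskip\noindent\emph{Step 3: a tie requires a Gaussian coincidence.}
Fix a past $u_1,\ldots,u_K$ that has a continuation in $\mathcal{T}$, and fix one such continuation $\tilde u$. All quantities with tildes are now deterministic. Let $u$ be the random continuation, and let $\Theta_1$ be the part of $\Theta$ with $k\leq K^{4/3}$.

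On $\mathcal{T}$, summation by parts and~\eqref{eq:partial} give $\Theta(x_i)-\Theta_1(x_i)=O(K^{-2.6})$. They also give $\Theta_1'=O(K^{-1+\delta})$ on the segment from $x_i$ to $\tilde x_i$. By~\eqref{eq:compare},
\[
\frac{x_i}{\tilde x_i}-1=\frac{\widetilde\Theta(\tilde x_i)-\Theta_1(\tilde x_i)}{\tilde x_i}+O(K^{-2.6}).
\]
For both values of $i$, the real part of the left side is $\log(\rho/\tilde\rho)+O(K^{-3.9})$. Subtracting the two relations, we find a deterministic number $b$ such that, on $\mathcal{T}$,
\[
X:=\Re\sum_{K<k\leq K^{4/3}}\frac{2s_kg_k(\tilde x_1^k-\tilde x_2^k)}{k^3-k}=b+O(K^{-2.6}).
\]

The summands of $X$ are conditionally Gaussian with predictable variances. We can therefore realize $X$ as $W(V)$, where $W$ is a standard Brownian motion and
\[
V=\sum_{K<k\leq K^{4/3}}\frac{2s_k^2\tilde\rho^{2k}|1-\tilde\omega^k|^2}{(k^3-k)^2}.
\]
On $\mathcal{T}$, \eqref{eq:compare} gives $(\tilde\rho/\rho)^k=1+o(1)$ and $\tilde\omega^k=\omega^k+o(1)$ in this range of $k$, and $\tilde\omega=\omega$ if $\kappa=1$. Together with~\eqref{eq:variance} and $s_k^2\rho^{2k}=O(k)$, this shows that $V\asymp K^{\kappa-6}\geq K^{-5}$. Thus $K^{-2.6}=o(\sqrt V)$. By Brownian scaling, for all large $K$,
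\[
\PP(\mathcal{T}\mid\cF_K)\leq\sup_{a\in\mathbb{R}}\PP\big\{|W(s)-a|\leq1\text{ for some }s\in[c,C]\big\}\leq1-\PP\big\{W<-1\text{ on }[c,C]\big\}.
\]
The right side is a constant smaller than one. By L\'evy's law, $\PP(\mathcal{T})=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_*=x_1$. By Lemmas~\ref{lem:poles} and~\ref{lem:unique},
\[
u_kx_*^k=1+\frac{s_k\rho^k}{k-1}\,g_ke^{ik\alpha}+O(k^{-1+\delta}).
\]
In particular $w_k\rho^{2k}=1+O(k^{-1/2+\delta})$. Hence $s_k^2\rho^{2k}=\tau_k^2+O(k^{1/2+\delta})$, and so $s_k\rho^k=\tau_k+O(k^\delta)$. Since $|g_k|=O(\sqrt{\log k})$ and $\delta$ is arbitrary, we obtain~\eqref{eq:main} and the bound on $F[k]\sgn u_k$. The bound on $\Err_L$ follows because $\sum_{m<k\leq L}|g_k|^2/k=O(\log L)$, by the strong law of large numbers.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}
\label{app:rate}

\begin{proof}
By Lemma~\ref{lem:limit}, \eqref{eq:clt} and the portmanteau theorem, it suffices to work with the limits as $\sigma\to\infty$. Here constants depend only on $r_\pm$. Put $z_k=e^{ik\alpha}\sgn u_k$ and $S_L=\sum_{L/4<k\leq L}|z_k-1|^2$. We use the inequality $|\sgn w-\sgn w'|\leq2|w-w'|/|w'|$. Together with~\eqref{eq:main} and the strong law, it gives $\limsup_LS_L\leq C/\lambda$ almost surely. The frequencies above $L/2$ contribute at most $CS_L$ to the error.

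For $a\leq L/2$, the sum in~\eqref{eq:back} becomes
\[
F[a]e^{-ia\alpha}\sum_{L/4<b\leq L/2}r_b^2r_{a+b}^2\,z_{a+b}\overline{z_b}+\zeta_a,
\]
where, given the first sample, $\zeta_a$ is a centered Gaussian of variance at most $CL/\lambda$. The same inequality and the Cauchy--Schwarz inequality yield
\[
\big|\check F[a]-F[a]e^{-ia\alpha}\big|^2\leq CS_L/L+C|\zeta_a|^2/L^2 .
\]
Therefore $\Err_L(\check F)\leq CS_L+CL^{-2}\sum_a|\zeta_a|^2$. The last term has expectation at most $C/\lambda$, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

\begin{proof}
When $\lambda=\infty$, the function $q$ is a polynomial. The map $(u_1,\ldots,u_m)\mapsto(u_1,\eta_2,\ldots,\eta_m)$ is polynomial with a polynomial inverse. It therefore suffices to fix $q$ and treat almost every $u_1$.

Let $\psi_1,\psi_2$ be the entire solutions of $\psi''=-q\psi$ with initial data $(1,0)$ and $(0,1)$ at the origin. Then $U=-\psi'/\psi$ with $\psi=\psi_1-u_1\psi_2$. So $U$ is meromorphic on $\C$, with principal part $1/(x_i-x)$ at each zero $x_i$ of $\psi$. If exactly one zero $x_*$ has minimal modulus, subtracting its principal part gives the claim.

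The zeros are the solutions of $f(x)=u_1$, where $f=\psi_1/\psi_2$ and $f'=-1/\psi_2^2\neq0$. By Picard's theorem, a solution exists for all but at most two values of $u_1$. The values for which two solutions have equal modulus are covered by countably many sets $\{t:|x_1(t)|=|x_2(t)|\}$, where $x_1,x_2$ are distinct inverse branches of $f$ on a disc. If such a set had positive measure, the harmonic function $\log|x_2/x_1|$ would vanish identically. Then $x_2=\omega x_1$ for a constant $\omega\neq1$, and so $f(\omega x)\equiv f(x)$. This is impossible, because $f(x)\sim1/x$ at the origin.

Finally, for $(u_1,u_2)=(1,-1)$ we have $q=-2$ and $\psi(x)=\cosh(\sqrt2x)-\sinh(\sqrt2x)/\sqrt2$, which has no real zero. All the $u_k$ are real. If $u_kx_*^k\to1$, then $x_*=\lim u_k/u_{k+1}$ would be a real pole of $U$. Hence this seed is exceptional.
\end{proof}

\end{document}
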